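\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kp}{\kappa_{\mathrm{pair}}}

\title{How Much Identifying Variation Can Exact Sign Flips Capture?\\
\large A Pairing Law and the Capture--Granularity Frontier}
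\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact sign-flip tests in worker--firm regressions use contrasts on disjoint
supports. Their efficiency is the share of identifying variation that the
contrasts capture. This paper computes the best attainable share. If treatment
is exchangeable within workers and the average firm is large, optimal cycle
packing captures asymptotically as much as pairing observations within workers
would capture if there were no firm effects. This holds on every network and
with variance weights, and a polynomial-time algorithm attains it. For i.i.d.\
treatments in long panels the limit is $(1+\rho)/2$, where $-\rho$ is the
antithetic correlation of the treatment, so only asymmetry is costly. For general
supports in random $T$-period networks with $d$ workers per firm, we determine
the limiting capture when no support may carry more than a share $d^{-a}$. For
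$T\ge3$, capture is complete for every treatment law when $a\le(T-1)/(T-2)$, and
for Gaussian treatments exactly when $a\le T/(T-2)$. Both exponents are sharp. As
$a$ grows, capture falls continuously to the pairing value.
\end{abstract}

\section{Introduction}\label{sec:intro}

An exact sign-flip test usually leaves part of the identifying variation unused.
\citet{H2026} measures the part it keeps by a capture ratio $\kappa$, and
reports values between $0.51$ and $0.91$ in his main comparison of packing
heuristics. Such numbers do not reveal whether the shortfall is due to the
algorithm, the network, or the treatment. This paper asks which of the three sets
the limit.

Consider the regression
\begin{equation}\label{eq:model}
Y_e=x_e\beta+\alpha_{i(e)}+\psi_{j(e)}+\varepsilon_e,\qquad e=1,\ldots,n,
\end{equation}
in which observation $e$ is an edge between worker $i(e)$ and one of $N$ firms,
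$j(e)$. A contrast whose entries sum to zero at each worker and each firm removes
both sets of effects. With independent symmetric errors, contrasts on disjoint
supports can be flipped independently, which gives a finite-sample test. The
simplest contrasts alternate between $+1$ and $-1$ around a cycle.

For cycles, the limit is set by the treatment (Section~\ref{sec:cycles}). Each
time a cycle passes through a worker it differences two of her observations. It
therefore cannot capture more than the best pairing of observations within
workers, which ignores firms altogether. Theorem~\ref{thm:pair} shows that this
bound is asymptotically attained when treatment is exchangeable within workers
and firms are few relative to the number of informative pairs. No connectivity
condition is needed. The pairs are sorted by size and assembled into cycles by
minimum-cost flow. With equal variances the resulting capture is asymptotically
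at least one half. In long panels it tends to one for a symmetric treatment, and
to $\pi^2/12$ for an exponential one.

General supports can do better, since a single support containing all
observations captures everything. But a test needs many signs, none of them
dominant. Section~\ref{sec:frontier} determines what this requirement costs in a
random network with $T$ observations per worker and $d$ workers per firm. If each
support may carry at most a share $d^{-a}$ of the captured variation, optimal
capture converges to a number $K(1/(a-1))$, given by a transport problem for the
treatment law (Theorem~\ref{thm:frontier}). The trade-off starts late. With three
periods and a Gaussian treatment, $d^3$ signs cost nothing asymptotically. Every
larger power of $d$ has a positive cost, and capture tends to
$\frac12+\frac{3\sqrt3}{4\pi}\approx0.913$ as the power grows. That is the value
cycles already achieve.

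\paragraph{What is new.}
The capture ratio, the contraction of movers to edges between firms, and the
splitting problem are due to \citet{H2026}, whose statistic specializes
Pouliot's exact $t$-test. That paper leaves open the splitting problem, the value
of optimal variance-weighted packing, and the dependence of that value on
connectivity. The contributions here are the asymptotic value of the packing
problem under exchangeable assignment, with an algorithm attaining it
(Theorem~\ref{thm:pair}); the asymptotic value of the splitting problem on random
networks (Theorem~\ref{thm:frontier}); and its sharp thresholds
(Corollary~\ref{cor:thresholds}). The main tool is an almost-decomposition of a
sparse random network into small copies of a prescribed local structure
(Lemma~\ref{lem:pack}). Section~\ref{sec:discussion} credits the related
combinatorial work.

\section{Background on capture}\label{sec:background}

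Let $G$ be the bipartite multigraph of observations, with edge set $E$. A
\emph{contrast} on a bipartite multigraph is a vector on its edges that sums to
zero at every vertex. For $A\subseteq E$, let $\Z_A$ be the space of contrasts
supported in $A$, and put
\[
b(A):=\|\Pi_{\Z_A}x\|^2=\max_{f\in\Z_A}\big(2f'x-\|f\|^2\big),\qquad V:=b(E).
\]
A \emph{support system} is a family of disjoint sets $A_1,\ldots,A_C$. Its
capture is $\kappa=\sum_cb(A_c)/V\le1$. It is \emph{$\tau$-balanced} if
$\max_cb(A_c)\le\tau\sum_cb(A_c)$; when $\kappa>0$ this requires at least
$1/\tau$ signs. Under diffuse homoskedastic conditions and with $\tau\to0$, the
limit of $\kappa$ is the Pitman efficiency of the sign-flip test
\citep[Theorem~3.11]{H2026}.

A \emph{cycle} is a closed walk with distinct edges, and $z_c$ denotes the
alternating $\pm1$ vector of cycle $c$. With error variances $\sigma_e^2>0$, the
efficacy of the best-weighted test based on an edge-disjoint family $\mathcal C$
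is its \emph{value}
\[
\sum_{c\in\mathcal C}\frac{(z_c'x)^2}{\sum_{e\in c}\sigma_e^2}
\]
\citep[Appendix~C]{H2026}. Write $\Cyc$ for the largest value. When
$\sigma_e\equiv1$, the optimal cycle capture is $\Cyc/V$. None of these
quantities changes when worker or firm effects are added to $x$.

Randomness of the design is used below only to evaluate capture. The supports
never depend on the outcome, so the tests are exact whether or not our
assumptions on the design hold.

\section{Optimal cycle packing}\label{sec:cycles}

\begin{definition}[Pairing value]\label{def:pair}
Give two observations $e,e'$ of the same worker the weight
$(x_e-x_{e'})^2/(\sigma_e^2+\sigma_{e'}^2)$. The \emph{pairing value} $P$ is the
largest total weight of a family of disjoint such pairs.
\end{definition}

\begin{lemma}[Pairing bound]\label{lem:upper}
For every design, $\Cyc\le P$. If $\sigma_e\equiv1$, a worker with ordered
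treatments $y_1\le\cdots\le y_k$ contributes
\begin{equation}\label{eq:nested}
p(y):=\frac14\sum_{l=1}^k(y_l-y_{k+1-l})^2
\end{equation}
to $P$, and $P\ge V/2$.
\end{lemma}

\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

A pair removes the worker effect but leaves a difference of firm effects. To
attain $P$, almost all pairs must be chained into cycles along which their
treatment differences have the same sign and nearly the same variance-weighted
size. The next assumption makes this possible.

\begin{assumption}[Exchangeable assignment]\label{ass:exch}
The graph $G$ and each worker's list of marks $(x_e,\sigma_e)$ are fixed. The
marks are assigned to her observations by a uniform random permutation,
independently across workers.
\end{assumption}

The network and the lists are otherwise arbitrary. By conditioning, the
assumption covers i.i.d.\ treatments, worker-specific treatment laws and
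variances, and randomized treatment timing.

\subsection{The packing algorithm}

Sort each worker's marks, ordering identical marks at random, and compute an
optimal pairing from the sorted list. Drop pairs of weight zero. For pair
$k=\{e,e'\}$ put
\[
w_k=|x_e-x_{e'}|,\qquad s_k=\sigma_e^2+\sigma_{e'}^2,\qquad
t_k=w_k/s_k,\qquad p_k=w_k^2/s_k,
\]
and let $\bar s=\max_ks_k$. Given a cutoff $B>0$, keep the pairs with
$\bar st_k^2\le B$, and let $P_B$ be their total weight. With equal variances
this keeps the pairs with $p_k\le B$. If $NB\ge P_B$, return the empty packing.
Otherwise set $\delta=(NB/P_B)^{1/5}$ and proceed as follows.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item Contract each pair to an arc, directed from the firm with the lower
treatment to the firm with the higher one.
\item Put arc $k$ in class $\ell\ge0$ if
$(1-\delta)^{\ell+1}<t_k\sqrt{\bar s/B}\le(1-\delta)^\ell$.
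\item In each class, find by minimum-cost flow a set of arcs of largest weight
that is \emph{Eulerian}, meaning that in-degree equals out-degree at every firm.
Split it into simple directed cycles, and read these as cycles of $G$.
\end{enumerate}
All steps take polynomial time. The last one discards little, whatever the graph.

\begin{lemma}[Random orientations are nearly Eulerian]\label{lem:euler}
Orient independently and uniformly the edges of a multigraph with $N$ vertices
and weights $p_k>0$, loops allowed. An Eulerian set of largest weight omits
expected weight at most $c\,(N\sum_kp_k^2)^{1/2}$, where $c$ is an absolute
constant.
\end{lemma}

\begin{proof}See Appendix~\ref{app:euler}.\end{proof}

\begin{theorem}[Pairing law]\label{thm:pair}
Under Assumption~\ref{ass:exch}, the value $\widehat{\Cyc}$ of the algorithm's
packing satisfies
\[
\widehat{\Cyc}\le\Cyc\le P,\qquad
\E\,\widehat{\Cyc}\ \ge\ P_B-c\,(NB)^{2/5}P_B^{3/5},
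\]
with an absolute constant $c$. Each of its cycles has value at most $NB$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:pair}.\end{proof}

Take $B=\bar s\max_kt_k^2$, so that $P_B=P$. If $NB/P\to0$, both the algorithm
and the optimum achieve $(1-o_p(1))P$, and no cycle is dominant. The network
enters this conclusion only through its number of firms.

\subsection{Limiting capture}

\begin{corollary}[Capture of an i.i.d.\ treatment]\label{cor:iid}
Let $\sigma_e\equiv1$, and let the $x_e$ be i.i.d.\ with variance one and quantile
function $Q$. Take any sequence of networks with $N=o(n)$.
\begin{enumerate}[label=(\alph*)]
\item If every worker has $T\ge2$ observations, then
$\Cyc/V\to_p\E\,p(x_1,\ldots,x_T)/(T-1)$.
\item If the number of workers is $o(n)$, then
\[
\frac{\Cyc}{V}\to_p\frac{1+\rho}{2},\qquad
\rho:=-\mathrm{Corr}\big(Q(U),Q(1-U)\big),\quad U\sim\mathrm{Unif}(0,1).
\]
\end{enumerate}
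With $B=\sqrt{n/N}$, the algorithm attains these limits and the largest share
carried by one of its cycles tends to zero.
\end{corollary}

\begin{proof}See Appendix~\ref{app:iid}.\end{proof}

The limit in (b) equals one exactly when the treatment is symmetric about its
mean. Table~\ref{tab:values} lists some values. A lognormal treatment with
log-variance $v$ has limit $(1+e^{-v})/2$ in levels and $1$ in logs. This gives a
mechanism for the finding of \citet[Remark~2.6]{H2026} that logs tend to raise
capture, and the mechanism operates even when no observation is dominant.

\begin{table}[ht]
\centering
\caption{Limiting optimal cycle capture for i.i.d.\ treatments.}\label{tab:values}
\begin{tabular}{lccc}
\toprule
Treatment & $T=2$ & $T=3$ & long panels\\
\midrule
Gaussian & $1$ & $1/2+3\sqrt3/(4\pi)$ & $1$\\
Exponential & $1$ & $7/8$ & $\pi^2/12$\\
Bernoulli$(q)$, $0<q\le1/2$ & $1$ & $3/4$ & $1/(2-2q)$\\
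\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope]
The cycles must be chosen using the treatment. In Corollary~\ref{cor:iid}, a
packing based on $G$ alone has expected value equal to its number of cycles,
which is $o(n)$ if the girth diverges. Large firms also matter. The worker--firm
extract in \citet{H2026} has fewer than two movers per firm, so these limits do
not describe its match-level treatment. Lemma~\ref{lem:upper} applies regardless.
\end{remark}

\section{The capture--granularity frontier}\label{sec:frontier}

We now take equal variances and allow arbitrary supports.

\begin{assumption}[Random mobility]\label{ass:random}
There are $N$ firms and a Poisson number of workers with mean $Nd$. Each worker
has $T\ge2$ observations, at independent uniformly chosen firms. The workers'
treatment vectors are i.i.d., independent of the firms, square integrable, and
not almost surely constant over periods. Their law and $T$ are fixed as
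$N\to\infty$.
\end{assumption}

Any serial dependence in treatment is allowed. Demeaning, relabelling periods at
random, and rescaling do not affect capture. We may thus assume that a worker's
treatment vector $X\in\R^T$ is exchangeable, sums to zero, and has
$\E\|X\|^2=1$. Let $\nu$ be its law, and put $\kp:=\E\,p(X)\in[1/2,1]$. Let
$\kappa_N(\tau)$ be the largest capture of a $\tau$-balanced support system. This
is the value of the splitting problem of \citet[Section~5.5]{H2026} on the whole
network.

\subsection{Patterns}

A support system cuts each worker into pieces, one for each support she meets.
The following finite object records the resulting local structure.

\begin{definition}[Sparse patterns]\label{def:pattern}
A \emph{pattern} is a list $y_1,\ldots,y_M\in\R^T$ together with a bipartite
multigraph whose edges are the $MT$ entries and whose vertices are called
\emph{pieces} and \emph{firms}. The entries must form a contrast, and entries
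meeting at a piece must belong to the same vector. The \emph{law} of the pattern
is that of a uniformly chosen vector with its coordinates in random order.

For an edge set $J$, let $w(J)$ be the number of pieces it touches, and let
$\ex(J)$ be $|J|$ minus the number of vertices it touches. The pattern, or its
graph, is \emph{$\theta$-sparse} if $\ex(J)\le\theta\,w(J)$ for all $J$. With
$W_2$ the quadratic Wasserstein distance, define
\[
K(\theta):=1-\inf\big\{W_2^2(\nu,\mu):\mu\text{ is the law of a $\theta$-sparse
pattern}\big\}.
\]
\end{definition}

Disjoint simple cycles have excess zero. The parameter $\theta$ limits the amount
of branching per piece.

\begin{proposition}[Shape of $K$]\label{prop:K}
The function $K$ is nondecreasing and continuous on $(0,\infty)$, and
$K(\theta)\downarrow\kp$ as $\theta\downarrow0$.
\end{proposition}

\begin{proof}See Appendix~\ref{app:K}.\end{proof}

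\subsection{The frontier and its thresholds}

\begin{theorem}[Frontier]\label{thm:frontier}
Under Assumption~\ref{ass:random}, let $d\to\infty$ with $\log d=o(\log N)$.
Then, for every $a>1$,
\[
\kappa_N(d^{-a})\ \to_p\ K\Big(\frac1{a-1}\Big).
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:frontier}.\end{proof}

Finer granularity forces smaller supports, and small subgraphs of a random
network branch little. The theorem says that this is the only obstruction. For
$T=2$ we have $\kp=1$, and there is no trade-off. For longer panels we can locate
the point where it begins.

\begin{corollary}[Sharp thresholds]\label{cor:thresholds}
In the setting of Theorem~\ref{thm:frontier}, let $T\ge3$.
\begin{enumerate}[label=(\alph*)]
\item If $a\le(T-1)/(T-2)$, the limit is $1$ for every treatment law. If the
treatment is binary and each worker is treated in exactly one period, the limit
is below $1$ for every larger $a$.
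\item If $a\le T/(T-2)$ and $X\overset{d}{=}-X$, the limit is $1$.
\item If $a>T/(T-2)$, and almost surely no nonempty proper subset of the
coordinates of $X$ sums to zero, the limit is below $1$.
\end{enumerate}
\end{corollary}

\begin{proof}See Appendix~\ref{app:thresholds}.\end{proof}

Demeaned i.i.d.\ Gaussian treatments satisfy the hypotheses of both (b) and (c).
When firms do not grow, the condition $\tau\to0$ behind the efficiency
interpretation already restricts general supports to the pairing value.

\begin{corollary}[Fixed firm size]\label{cor:fixed}
Under Assumption~\ref{ass:random}, let $d>1$ be fixed and let $\tau_N\to0$. Then
\[
\kappa_N(\tau_N)\le\frac{\kp}{1-1/(d(T-1))}+o_p(1).
\]
\end{corollary}

\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

\subsection{Realizing a pattern in the network}\label{sec:realize}

The network has few short cycles, so it cannot be covered by copies of a fixed
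pattern. We use lifts instead. An \emph{$m$-lift} of a graph replaces each vertex
by $m$ copies and each edge by a perfect matching between the copies of its
endpoints. Contrasts lift to contrasts. A graph has \emph{expansion} at least
$\xi$ if every set $U$ of at most half its vertices has at least $\xi|U|$
outgoing edges.

Fix a connected, simple, $\theta$-sparse bipartite graph $H$ with more edges than
vertices. Suppose each piece $t$ has degree $k_t\le T$. A \emph{slot} of type $t$
assigns an actual firm $j_h\in\{1,\ldots,N\}$ to each neighbour $h$ of $t$. A set
of slots defines a bipartite graph in which each slot is a piece, joined to the
firm vertices $(h,j_h)$. A \emph{Poisson configuration of rate $r$} places
independent Poisson counts on the slots, with mean $rN^{1-k_t}$ on each slot of
type $t$. We identify a set of slots with its indicator vector.

\begin{lemma}[Almost-decomposition into lifts]\label{lem:pack}
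Let $d\to\infty$ with $\log d=o(\log N)$. Let $a>1$ satisfy $\theta(a-1)<1$, put
$m=\lfloor Nd^{1-a}\rfloor$, and let $D$ be a fixed positive multiple of $d$. A
Poisson configuration $\Psi$ of rate $D$ can be coupled with sets of slots
$S_1,\ldots,S_C$, where $C\le ND/m$, so that
\[
\E\Big\|\Psi-\sum_{c=1}^CS_c\Big\|_1=o(Nd).
\]
Each $S_c$ is an $m$-lift of $H$, with slots of type $t$ lying over $t$ and
$(h,j)$ over $h$, and has expansion at least a constant $\xi(H)>0$.
\end{lemma}

\begin{proof}See Appendix~\ref{app:pack}.\end{proof}

The lemma leaves a few edges missing from the lifts, whereas the test needs exact
annihilation. Expansion allows the damage to be repaired.

\begin{lemma}[Repair]\label{lem:repair}
Let a bipartite graph have $s$ edges, degrees at most $\Delta$, and expansion at
least $\xi$. Let $f$ be a contrast with entries in $[-1,1]$, and let $A$ omit
$\eta s$ of the edges. The squared distance from $f|_A$ to $\Z_A$ is at most
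$c(\Delta,\xi)\,\eta^{2/3}s$.
\end{lemma}

\begin{proof}See Appendix~\ref{app:repair}.\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Summary.}
With large firms and exchangeable assignment, the second set of fixed effects
costs a cycle test nothing to first order. Its capture can be found by sorting
each worker's treatments. On random networks, general supports recover the rest
of the variation up to a sharp polynomial granularity, and their advantage over
cycles then fades.

\paragraph{Relation to existing methods.}
Pairing extremes is the rearrangement inequality. \citet[Remark~4.5 and
Proposition~4.6]{H2026} applies it to movers who share a pair of firms, contracts
the remaining movers, and extracts short cycles greedily. Our algorithm uses his
contraction, but groups arcs by treatment difference and needs no short cycles.
The number $-\rho$ is the Hoeffding--Fr\'echet minimal correlation
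\citep{Whitt1976}.

The upper bound in Theorem~\ref{thm:frontier} rests on the usual first-moment
count of small dense subgraphs; see \citet[Proposition~1.1]{JST2022} for the
graph case. At the threshold $a=T/(T-2)$, a support has about $Nd^{-2/(T-2)}$
workers. This is the scale of small even covers, which \citet{FKO2006} studied in
random formulas. It is also the scale in Feige's hypergraph Moore bound
\citep{HKM2022,BKNPW2026,SH2026}, which supplies one even cover in an arbitrary
hypergraph. Here the subgraphs must be disjoint, cover almost all observations,
and carry real-valued contrasts close to the treatment. Lemma~\ref{lem:pack}
obtains them by combining a planted second-moment calculation, the
transport--entropy method \citep{Marton1986,BG1999}, Lindeberg's replacement
argument, and the expansion of random lifts \citep{AL2006}.

\paragraph{Open problems.}
The supports of Theorem~\ref{thm:frontier} are shown to exist, but we do not know
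whether the whole frontier can be attained in polynomial time. We give no
worst-case approximation guarantee for splitting an arbitrary network. Treatments
that depend on firms non-additively, and variances that depend on firms, fall
outside Assumption~\ref{ass:exch}.

\appendix
\section{Proofs}

Constants denoted by $c$ may change from line to line.

\subsection{Proof of Lemma~\ref{lem:upper} (Pairing bound)}\label{app:upper}

Pair the two consecutive edges at each visit of a cycle to a worker. If these
pairs have absolute differences $w_k$ and variances $s_k$, the value of the cycle
is at most $(\sum w_k)^2/\sum s_k\le\sum w_k^2/s_k$, by Cauchy--Schwarz.
Edge-disjoint cycles give disjoint pairs, so $\Cyc\le P$.

Now let $\sigma_e\equiv1$ and demean $y$. A pairing is an involution $\pi$, with
weight
\[
\tfrac14\sum_l(y_l-y_{\pi(l)})^2=\tfrac12\|y\|^2-\tfrac12\sum_ly_ly_{\pi(l)}.
\]
Over all permutations, the last sum has average zero and is smallest at the
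reversal, which is an involution. This gives \eqref{eq:nested} and
$p(y)\ge\|y\|^2/2$. Finally, $V$ is at most the within-worker sum of
squares.\qed

\subsection{Proof of Lemma~\ref{lem:euler} (Random orientations)}\label{app:euler}

Fix a reference orientation, and let $r_k=\pm1$ record whether arc $k$ agrees
with it. For $\gamma\in\R^N$, let $g_k(\gamma)$ be the difference of $\gamma$
along the reference arc. By integrality of network flows and linear programming
duality, the largest weight of an Eulerian set is
\[
\min_\gamma\max_{u\in[0,1]^{\#\text{arcs}}}\sum_ku_k\big(p_k-r_kg_k(\gamma)\big)
=\min_\gamma\sum_k\big(p_k-r_kg_k(\gamma)\big)_+.
\]
Let $\phi$ clip to $[-1,1]$. Since $(p-z)_+\ge p-p\,\phi(z/p)$ and $\phi$ is odd,
the omitted weight is at most
\begin{equation}\label{eq:rad}
\sup_\gamma\sum_kr_kp_k\,\phi\big(g_k(\gamma)/p_k\big).
\end{equation}
The functions $k\mapsto\phi(g_k(\gamma)/p_k)$ are a monotone transform of a
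vector space of dimension at most $N$. They are bounded by one, include zero, and
have VC-subgraph index at most $N+2$. Hence, for any probability measure and
$0<\epsilon\le1$, the logarithm of their $L^2$ covering number at radius
$\epsilon$ is at most $cN\log(2/\epsilon)$ \citep[Lemmas~2.6.15 and 2.6.18,
Theorem~2.6.7]{VW1996}. Use the measure proportional to $p_k^2$. Dudley's entropy
bound \citep[Corollary~2.2.8]{VW1996} then shows that \eqref{eq:rad} has
expectation at most $c(N\sum_kp_k^2)^{1/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:pair} (Pairing law)}\label{app:pair}

The upper bounds follow from Lemma~\ref{lem:upper}. Taking $c\ge1$, we may assume
$NB<P_B$. The numbers $w_k,s_k$ depend only on the fixed lists. Condition on the
unordered pair of observations that receives each pair of marks. By
Assumption~\ref{ass:exch}, the arcs then have independent uniform orientations.

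Let $P^{(\ell)}$ be the weight of class $\ell$. In that class
$p_k\le\bar st_k^2\le B(1-\delta)^{2\ell}$. By Lemma~\ref{lem:euler} and
Cauchy--Schwarz, the expected weight omitted in step (3) is at most
\[
c\sqrt{NB}\sum_\ell(1-\delta)^\ell\sqrt{P^{(\ell)}}\le c\sqrt{NBP_B/\delta}.
\]
A directed cycle gives a cycle of $G$ with sign $+1$ on the higher and $-1$ on
the lower observation of each pair. In class $\ell$, put
$t=(1-\delta)^{\ell+1}\sqrt{B/\bar s}$, so that $1-\delta\le t/t_k\le1$. The
value of the cycle is
\[
\frac{(\sum w_k)^2}{\sum s_k}\ge\sum(2tw_k-t^2s_k)
=\sum p_k\big\{1-(1-t/t_k)^2\big\}\ge(1-\delta^2)\sum p_k.
\]
The expected loss from $P_B$ is therefore at most
$\delta^2P_B+c\sqrt{NBP_B/\delta}=(1+c)(NB)^{2/5}P_B^{3/5}$. A simple directed
cycle has at most $N$ arcs, so its value is at most $\sum p_k\le NB$.\qed

\subsection{Proof of Corollary~\ref{cor:iid} (I.i.d.\ treatments)}\label{app:iid}

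Assume $\E x_e=0$. With $B=\sqrt{n/N}$ we have $B\to\infty$ and $NB=o(n)$. Also
$\E P\le n$, and $P-P_B\le2\sum_ex_e^2\one\{x_e^2>B/2\}$ has expectation $o(n)$.
Theorem~\ref{thm:pair}, applied given the lists, yields
$\E(P-\widehat{\Cyc})=o(n)$, with every cycle of value $o(n)$. It remains to
evaluate $P/V$.

(a) $V$ is the within-worker sum of squares minus the squared projection of $x$
on a fixed space of dimension at most $N$. That projection term has expectation
at most $N=o(n)$. The law of large numbers over workers gives the claim.

(b) Both sets of effects together span $o(n)$ dimensions, so $V/n\to_p1$. For a
worker with $k$ observations and empirical quantile function $Q_k$,
\eqref{eq:nested} gives $p/k=\frac14\int_0^1(Q_k(u)-Q_k(1-u))^2du$. Since
$\E\|Q_k-Q\|_{L^2}^2\to0$, this converges in mean to $(1+\rho)/2$ as
$k\to\infty$, and its mean is always at most one. For each fixed $k_0$, workers
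with $k\le k_0$ hold $o(n)$ observations. Hence $P/n\to_p(1+\rho)/2$.\qed

\subsection{Proof of Proposition~\ref{prop:K} (Shape of $K$)}\label{app:K}

Monotonicity is immediate. Let
$\omega(\eta)=\sup\{\E\|X\|^2\one_F:\Pp(F)\le\eta\}$, where the event $F$ may use
additional randomness. Then $\omega(\eta)\to0$ as $\eta\to0$.

\emph{Step 1: the limit at zero.} Let $y(X)$ be the projection of $X$ on the span
of its optimal pair differences, so that $\E\|X-y(X)\|^2=1-\kp$. Each pair of
opposite entries is a contrast on two parallel edges, and a zero entry can be an
isolated edge. Approximating the law of $y(X)$ in $W_2$ by empirical laws gives
$K(\theta)\ge\kp$.

Conversely, let $J$ be the set of nonzero edges of a $\theta$-sparse pattern.
Every vertex touched by $J$ has degree at least two in $J$. Thus $w(J)\le MT/2$
and $\ex(J)=\frac12\sum_v(\deg_Jv-2)$, so at most $\theta TM$ pieces have three
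or more nonzero entries. A vector $y$ with no such piece consists of opposite
pairs and zeros, and satisfies $2X'y-\|y\|^2\le p(X)$. Every vector satisfies
$2X'y-\|y\|^2\le\|X\|^2$. Hence $K(\theta)\le\kp+\omega(\theta T)$.

\emph{Step 2: operations on patterns.} Give each firm capacity $1$ and each piece
capacity $1+\theta$. By the max-flow min-cut theorem, a graph is $\theta$-sparse
if and only if each edge can split a unit \emph{charge} between its endpoints so
that no vertex has a load above its capacity. Consequently, sparsity and the law
are preserved by splitting a firm into zero-sum groups. They are also preserved
by taking an $m$-lift and listing each vector $m$ times. Every finite graph has
lifts of arbitrarily large girth.

Fix $\theta_0>0$ and an integer $L\ge1/\theta_0$, and consider
$\theta\ge\theta_0$. To \emph{stretch} an edge of value $v$, replace it by a path
of $2L+1$ edges with values $v,-v,\ldots,v$. Complete each of the $L$ new pieces
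to a vector with isolated zero edges. The interior vertices of the path can take
all its charge. Indeed, they have total capacity $2L+\theta L\ge2L+1$, and a
proper subset of its edges touches at least as many interior vertices as it has
edges.

Suppose we delete some vectors and add at least as many new ones. If the new
vectors have norm at most $R$ and form a fraction at most $\eta$ of the new list,
then
\begin{equation}\label{eq:perturb}
W_2^2(\nu,\mu)\ \text{ increases by at most }\ 2\omega(\eta)+2R^2\eta.
\end{equation}
To see this, note that the mass of each retained vector does not increase, so the
old coupling can be kept on those vectors.

\emph{Step 3: bounded entries and degrees.} Take a $\theta$-sparse pattern with
$W_2(\nu,\mu)\le1$, so that $\sum_g\|y_g\|^2\le4M$. For $B\ge1$, replace each
vector with $\|y\|>B$ by $\lceil\|y\|\rceil$ copies of $y/\lceil\|y\|\rceil$,
attached to the same firms, and stretch all their edges. The result is
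$\theta$-sparse. There are at most $8(1+TL)M/B$ new vectors, each of norm at most
$\sqrt2$. By \eqref{eq:perturb} the loss is small for large $B$.

Next, by total unimodularity, round the contrast to one with entries in
$\epsilon\mathbb Z$, moving each entry by at most $\epsilon$. This changes $W_2$
by at most $\epsilon\sqrt T$. Then split every firm into minimal zero-sum groups.
A zero-sum list of integers in $[-k,k]$ can be ordered so that its partial sums
stay in $(-k,k]$, so a minimal one has at most $2k$ terms. Thus, at an
arbitrarily small loss, all entries and degrees are bounded by a constant
$\Delta$. This constant depends on the permitted loss, but not on the pattern or
on $\theta\ge\theta_0$.

\emph{Step 4: lowering the sparsity parameter.} Given $\eta\in(0,1)$, choose $r$
with $(1-\eta)^r\le\eta$. Put $c_i=(2\Delta)^{-i}$ and
$\zeta=c_r/\{4(\Delta+1)^r\}$. Take a $(\theta+\zeta)$-sparse pattern with the
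bounds of Step~3, lifted to have girth above $r$, and fix its charges.

Start a walk at every piece whose load exceeds $1+\theta$. Its first edge is one
that charges at least $c_1$ to that piece. Suppose its $i$th edge charges at
least $c_i$ to the vertex it leaves, and so at most $1-c_i$ to the vertex $v$ it
enters. Stop if $i=r$ or if $v$ has load at most $1-c_i/2$. Otherwise a different
edge charges at least $c_{i+1}$ to $v$, and the walk continues along it. By the
girth condition, every walk is a path.

Mark each edge independently with probability $\eta$, and then mark the first
edge of each walk of length $r$ that has no mark. Some outcome marks at most a
fraction $2\eta$ of the edges. Stretch the marked edges, move their charge to the
new vertices, and cut each walk just before its first marked edge, if any. Every
walk now ends at a vertex whose load is at least $c_r/2-\zeta$ below its capacity
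for $\theta$.

Shift charge $\zeta$ along each walk, from its start to its end. At most
$(\Delta+1)^r$ walks meet any vertex. So charges remain nonnegative, and an end
vertex gains at most $c_r/4\le c_r/2-\zeta$. A starting piece that is not an end
loses $\zeta$. The new pattern is therefore $\theta$-sparse. Its new vectors have
norm at most $\sqrt2\Delta$ and form a fraction at most $2\eta TL$, so
\eqref{eq:perturb} makes the loss small for small $\eta$. Since $\zeta$ does not
depend on $\theta$, $K$ is uniformly continuous on $[\theta_0,\infty)$.\qed

\subsection{Proof of Lemma~\ref{lem:pack} (Almost-decomposition)}\label{app:pack}

We show that one lift added to a thin Poisson background is close to unstructured
slots added to that background. We then replace lifts one at a time. Let $H$ have
$q$ pieces, and put
\[
\delta=\frac mN,\qquad D_0=\frac D{\log d},\qquad u=\frac{\delta}{D_0},\qquad s=qm.
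\]
Then $u=d^{-a+o(1)}$ and $su=N^{1-o(1)}$. Let $\epsilon=(1-\theta(a-1))/2$ and
$\ell_0=\lceil(a+1)/\epsilon\rceil$.

\emph{Step 1: a random lift.} For each firm vertex $h$ of $H$, choose a uniform
$m$-subset $U_h$ of $\{1,\ldots,N\}$. For each edge $th$, choose a uniform
bijection $\pi_{th}:\{1,\ldots,m\}\to U_h$. Make all choices independently. The
slots $(\pi_{th}(l))_h$ of type $t$, over all $t$ and $l\le m$, form a uniform
random $m$-lift with $s$ slots.

\citet{AL2006} prove that, for a connected graph with more edges than vertices,
a random $m$-lift has expansion at least some $\xi(H)>0$ with probability tending
to one. The expected number of cycles of length at most $2\ell_0$ is $O(1)$,
because a closed walk of $H$ of bounded length lifts to a simple cycle through a
given vertex with probability $O(1/m)$. Let $S$ be the lift conditioned on
expansion at least $\xi$ and on having at most $\sqrt N$ such cycles. For large
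$N$ the conditioning event has probability at least $1/2$.

If a set $J$ of slots touches $v$ firm vertices and has $j_t$ slots of type $t$,
then
\begin{equation}\label{eq:incl}
\Pp(J\subseteq S)\le2\,\delta^{v}\prod_t\big\{m(m-1)\cdots(m-j_t+1)\big\}^{1-k_t}
\qquad(j_t\le m).
\end{equation}
The graph of $J$ has excess $\ex(J)=\sum_tj_t(k_t-1)-v$. In this proof $|J|$
counts slots. Lifts preserve sparsity, so $\ex(J)\le\theta|J|$ for $J\subseteq S$.

\emph{Step 2: the second moment.} Let $\Psi_0$ and $R$ be Poisson configurations
of rates $D_0$ and $\delta$, with $\Psi_0,R,S$ independent. Write $\lambda_i$ for
the mean of $\Psi_0$ at slot $i$. Then $R$ has means $u\lambda_i$, which sum to
$s$. Let $\mathsf P$ and $\mathsf Q$ be the laws of $\Psi_0+S$ and $\Psi_0+R$.
Their likelihood ratio is
\[
\mathcal L(y)=e^{s}(1+u)^{-\|y\|_1}\,\E_S\prod_{i\in S}\frac{y_i}{\lambda_i}.
\]
Under $\mathsf Q$, the factor $(1+u)^{-2y_i}$ tilts $y_i$ to a Poisson variable
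of mean $\lambda_i/(1+u)$. With $S'$ an independent copy of $S$, this gives
\begin{equation}\label{eq:chi}
\E_{\mathsf Q}\mathcal L^2=e^{su/(1+u)}(1+u)^{-2s}\;
\E\prod_{i\in S\cap S'}\Big(1+\frac{1+u}{\lambda_i}\Big).
\end{equation}
The factor before the last expectation is $\exp\{-su(1+o(1))\}$.

Fix $S$, and for bounded $z>0$ define
\[
Z(z)=\sum_{J\subseteq S}\delta^{-\ex(J)}(z/D_0)^{|J|}.
\]
The terms multiply over connected components, so $\log Z(z)$ is at most the sum
of the terms with $J$ nonempty and connected. Degrees are bounded, so there are
at most $sc^\ell$ connected sets of $\ell$ slots. They fall into three groups.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Single slots have excess $-1$ and contribute $zsu$.
\item Larger trees also have excess $-1$. They contribute at most
$s\delta\sum_{\ell\ge2}(cz/D_0)^\ell=o(su)$.
\item A set containing a cycle has a term at most
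$(z\delta^{-\theta}/D_0)^\ell\le d^{-\epsilon\ell}$ for large $N$. Those with
$\ell>\ell_0$ contribute $O(sd^{-a-1})=o(su)$. Those with $\ell\le\ell_0$ contain
a short cycle, so they contribute $O(\sqrt N)=o(su)$.
\end{enumerate}
Thus $\log Z(z)\le su(z+o(1))$, uniformly in $S$.

Expand the product in \eqref{eq:chi} over subsets $J\subseteq S\cap S'$, and
apply \eqref{eq:incl} to $S'$. A falling factorial of length $j$ is at least
$\{m(1-\sqrt u)\}^j$ when $j\le m\sqrt u$, and is always at least $(m/e)^j$.
Split the sum at $|J|=m\sqrt u$, and use $1\le e^{|J|-m\sqrt u}$ on the larger
sets. The expectation over $S'$ is then at most
\[
2Z\big((1+u)(1-\sqrt u)^{-T}\big)+2e^{-m\sqrt u}Z\big(2e^{T+1}\big)
\le\exp\{su(1+o(1))\},
\]
because $su\to\infty$ and $su=o(m\sqrt u)$. The leading terms in \eqref{eq:chi}
cancel. By Jensen's inequality,
\[
\KL:=\KL(\mathsf P\,\|\,\mathsf Q)\le\log\E_{\mathsf Q}\mathcal L^2=o(su).
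\]

\emph{Step 3: a coupling.} Let $\Lambda=s(1+u)/u$ be the total mean under
$\mathsf Q$. If $g$ is $1$-Lipschitz for $\|\cdot\|_1$ and $0<z\le1$, then
\[
\log\E_{\mathsf Q}e^{z(g-\E_{\mathsf Q}g)}\le\Lambda(e^z-1-z)\le\Lambda z^2.
\]
This standard bound follows by approximating the counts by sums of Bernoulli
variables and revealing these one at a time; a variable with parameter $p$
contributes at most $p(e^z-1-z)$. The variational formula for entropy gives
$\E_{\mathsf P}g-\E_{\mathsf Q}g\le\KL/z+\Lambda z$. Take
$z=\sqrt{\KL/\Lambda}$, which tends to zero. By Kantorovich duality, the
Wasserstein distance $W_1$ for the cost $\|\cdot\|_1$ satisfies
\[
W_1(\mathsf P,\mathsf Q)\le2\sqrt{\Lambda\,\KL}=o(s).
\]

\emph{Step 4: replacement.} Put $C=\lfloor(D-D_0)/\delta\rfloor$, and take
independent copies $S_c$ and $R_c$ for $c\le C$. Adding the same independent
configuration to two laws does not increase $W_1$. Replacing one summand at a
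time therefore gives
\[
W_1\Big(\Psi_0+\sum_cS_c,\ \Psi_0+\sum_cR_c\Big)\le C\,W_1(\mathsf P,\mathsf Q)=o(Nd).
\]
The second configuration is Poisson with rate in $(D-\delta,D]$, so it is within
$s=o(Nd)$ of $\Psi$. Finally, $\E\|\Psi_0\|_1=qND_0=o(Nd)$.\qed

\subsection{Proof of Lemma~\ref{lem:repair} (Repair)}\label{app:repair}

Assume $\eta>0$. The distance is the supremum of $\sum_{e\in A}f_eg_e$ over
vectors $g_e=\gamma_{i(e)}-\gamma_{j(e)}$ with $\sum_{e\in A}g_e^2\le1$. Shift
$\gamma$ to have median zero and clip it to $[-B,B]$, where
$B=\eta^{-2/3}s^{-1/2}$. Let $\bar g$ be the differences of the clipped function,
and let $U=\{v:|\gamma_v|>B\}$. Then $|\bar g_e|\le\min(|g_e|,2B)$ and
$|g_e-\bar g_e|\le|g_e|$. Applying expansion to the level sets of the clipped
function gives
\[
\xi B|U|\le\sum_e|\bar g_e|\le\sqrt s+2B\eta s,
\qquad\text{so}\qquad |U|\le3\eta^{2/3}s/\xi.
\]
Since $f$ is a contrast, $\sum_ef_e\bar g_e=0$ over the whole graph. Also
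$g=\bar g$ on edges not touching $U$. Therefore
\[
\sum_{e\in A}f_eg_e=-\sum_{e\notin A}f_e\bar g_e+\sum_{e\in A}f_e(g_e-\bar g_e)
\le2B\eta s+\sqrt{\Delta|U|}\le\big(2+\sqrt{3\Delta/\xi}\big)\eta^{1/3}\sqrt s,
\]
which proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:frontier} (Frontier)}\label{app:frontier}

Write $X_i$ for the normalized treatment vector of worker $i$, and stack these
vectors in $x$. Each has mean zero and covariance at most $I/(T-1)$. We have
\begin{equation}\label{eq:V}
V=\|x\|^2-\|\Pi x\|^2,\qquad \|x\|^2/(Nd)\to_p1,\qquad \E\|\Pi x\|^2\le N/(T-1),
\end{equation}
where $\Pi$ is a projection of rank at most $N$ that depends only on $G$. Thus
$V/(Nd)\to_p1$ when $d\to\infty$.

\emph{Step 1: the upper bound.} We show the following, for fixed or growing
$d\ge1$. If $\theta>0$ and $d(d\tau)^\theta\to0$, then, uniformly over
$\tau$-balanced systems,
\begin{equation}\label{eq:ub}
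\sum_cb(A_c)\le Nd\,\{K(\theta)+o_p(1)\}.
\end{equation}
Fix $B>0$. Consider sets of $k$ observations that touch $\ell$ workers and $v$
firms, so that $v\le k\le T\ell$. Their expected number is at most
\[
\frac{(Nd)^\ell}{\ell!}\,2^{T\ell}\binom Nv\Big(\frac vN\Big)^k
\le(cd)^\ell\Big(\frac\ell N\Big)^{k-v-\ell},\qquad c=c(T).
\]
Sum over $\ell\le2BNd\tau=o(N)$ and over the at most $(T\ell)^2$ pairs $(k,v)$
with $k-v-\ell>\theta\ell$. The total is at most
$\sum_{\ell\ge1}\{cd(2Bd\tau)^\theta\}^\ell\to0$. So, with probability tending to
one, every set of observations touching at most $2BNd\tau$ workers is
$\theta$-sparse, and $V\le2Nd$.

On this event, take a $\tau$-balanced system. Discard each support that touches
more than $B\,b(A_c)$ workers. This loses at most $n/B$ in $\sum_cb(A_c)$. Since
$b(A_c)\le\tau V$, the other supports are $\theta$-sparse. Give each of them its
own copy of the vertices and the entries $\Pi_{\Z_{A_c}}x$. Make every remaining
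observation an isolated zero edge. This is a $\theta$-sparse pattern with one
vector $y_i$ for each of the $M$ workers. If $\mu$ is its law, the retained
supports satisfy
\[
\sum_cb(A_c)=\|x\|^2-\sum_i\|X_i-y_i\|^2\le\|x\|^2-M\,W_2^2(\widehat\nu,\mu),
\]
where $\widehat\nu$ is the empirical law of the $X_i$ with coordinates in random
order. Now $M/(Nd)\to_p1$, $W_2(\widehat\nu,\nu)\to_p0$, and
$W_2^2(\nu,\mu)\ge1-K(\theta)$. As $B$ is arbitrary, \eqref{eq:ub} follows. For
$\tau=d^{-a}$ it applies to every $\theta>1/(a-1)$.

\emph{Step 2: preparing a pattern.} Now fix $0<\theta<1/(a-1)$, and choose $a'>a$
with $\theta(a'-1)<1$. Take a $\theta$-sparse pattern $y_1,\ldots,y_M$ whose law
$\mu$ has $W_2(\nu,\mu)<1$. Such patterns exist because $K\ge1/2$.

Detach the zero edges and pass to a simple lift. Every component with nonzero
entries has minimum degree at least two. It is thus a simple cycle or has more
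edges than vertices. Take a further lift in which each cycle becomes two disjoint
cycles with at least $1/\theta$ pieces each, and identify a firm of one with a
firm of the other. The resulting component has excess one and its proper subsets
have excess at most zero, so it is $\theta$-sparse. The law is unchanged. We may
therefore assume that every nonzero component meets the conditions of
Section~\ref{sec:realize}.

\emph{Step 3: constructing supports.} Couple each $X_i$ optimally with a randomly
ordered vector of the pattern, independently across workers and independently of
the firms. This labels each observation $e$ by an edge of the pattern, with entry
$f_e$, and
\[
\|x-f\|^2=Nd\,\{W_2^2(\nu,\mu)+o_p(1)\}.
\]

Consider a nonzero component $H$. A worker labelled $y_g$ occupies one slot for
each piece of $H$ that belongs to $y_g$, namely the slot given by the firms of
her corresponding observations. Given the labels, these slots are independent and
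uniform within types. The number of each type is Poisson with mean $Nd/M$,
although these numbers need not be independent. Adding or removing $O(\sqrt{Nd})$
slots in expectation makes them independent, and produces a Poisson configuration
of rate $d/M$.

Apply Lemma~\ref{lem:pack} with exponent $a'$. In each slot, match as many
occupants as possible, one to one, with the lifts containing that slot. Then
discard the $o_p(Nd)$ workers with $\|X_i\|^2>\log d$. Let $A_c$ consist of the
remaining observations matched to $S_c$. Doing this for each of the finitely many
components gives disjoint supports. They cover all but $o_p(Nd)$ of the
observations with $f_e\ne0$. Each $A_c$ corresponds to its lift with a fraction
$\eta_c$ of the edges missing, where $m\sum_c\eta_c=o_p(Nd)$.

A contrast on the incomplete lift is also a contrast on $A_c$ in $G$, since
identifying vertices only adds together sums that are zero. By
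Lemma~\ref{lem:repair}, there are contrasts $\widetilde f_c\in\Z_{A_c}$ within
squared distance $O(\eta_c^{2/3}m)$ of $f|_{A_c}$. There are $O(Nd/m)$ supports,
so Jensen's inequality shows that $\widetilde f=\sum_c\widetilde f_c$ satisfies
$\|\widetilde f-f\|^2=o_p(Nd)$. Hence
\[
\sum_cb(A_c)\ge\|x\|^2-\|x-\widetilde f\|^2=Nd\,\{1-W_2^2(\nu,\mu)+o_p(1)\}.
\]
Moreover $b(A_c)\le\sum_{e\in A_c}x_e^2=O(m\log d)=o(Nd^{1-a})$. The system is
thus $d^{-a}$-balanced with probability tending to one. Optimizing over patterns
gives $\kappa_N(d^{-a})\ge K(\theta)-o_p(1)$.

Letting $\theta$ approach $1/(a-1)$ from both sides and using
Proposition~\ref{prop:K} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:thresholds} (Sharp thresholds)}\label{app:thresholds}

The two thresholds correspond to $\theta=T-2$ and $\theta=T/2-1$.

\emph{Full capture.} Let $y\in\R^T$ sum to zero. Its $T$ cyclic shifts form a
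contrast on the complete bipartite graph with $T$ pieces and $T$ firms. Charging
$1/T$ of each edge to its firm shows that this graph is $(T-2)$-sparse. Likewise,
$y$ and $-y$ form a contrast on two pieces sharing $T$ firms. Charging $1/2$ to
each endpoint shows that this graph is $(T/2-1)$-sparse. Take disjoint unions
over a large sample from $\nu$. The first construction gives $K(T-2)=1$. The
second gives $K(T/2-1)=1$ when $X\overset d=-X$.

\emph{Sharpness.} Suppose that $X$ satisfies the subset condition in (c) and that
$K(\theta)=1$. Take $\theta$-sparse patterns whose laws converge to $\nu$. The
vectors with a vanishing nonempty proper subsum form a closed $\nu$-null set, so
they are a fraction $o(1)$ of the list. Every other vector is a single piece with
$T$ nonzero entries. The set $J$ of nonzero edges thus has $|J|=M(T-o(1))$ and
$w(J)=M(1+o(1))$. If all but $o(1)M$ of its firms have degree at least $r$,
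sparsity gives
\[
\theta\ge T-1-T/r.
\]
We can always take $r=2$, which proves (c).

With one treated period, the coordinates of $X$ are proportional to $T-1$ and
$-1$, and the subset condition holds. No nonempty list of fewer than $T$ such
values sums to zero. The same is true of values within a small fixed distance of
them, and all but $o(1)M$ entries are that close. So $r=T$ is allowed, and
$\theta\ge T-2$. This completes (a).\qed

\subsection{Proof of Corollary~\ref{cor:fixed} (Fixed firm size)}\label{app:fixed}

For fixed $d$, \eqref{eq:ub} applies to every $\theta>0$. By
Proposition~\ref{prop:K}, the captured variation is at most $Nd\{\kp+o_p(1)\}$.
By \eqref{eq:V}, it remains to show that $\|\Pi x\|^2\le N/(T-1)+o_p(N)$.

Write $x=\bar x+\check x$, where $\bar x$ keeps the workers with $\|X_i\|\le B$
and is zero on the others. Each part has independent, exchangeable, zero-sum
blocks, which therefore have mean zero. Given $G$, the quadratic form
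$\|\Pi\bar x\|^2$ has mean at most $N/(T-1)$ and variance at most
$c(T)B^4\operatorname{tr}\Pi=O(N)$. Also
$\E\|\Pi\check x\|^2\le N\,\E\|X\|^2\one\{\|X\|>B\}$. Let $N\to\infty$ and then
$B\to\infty$.\qed

\end{document}
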